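# Exact SSE Clustering on Tree Scaffolds and Its Hardness at Treewidth Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scaffold restricts Euclidean $K$-means to partitions whose clusters are connected in a given graph. We ask how close to a tree this graph must be for the restricted sum-of-squared-errors (SSE) minimum to be computable in polynomial time. For the penalized criterion in fixed dimension, the boundary lies between treewidth one and two. On any tree with $n$ observations in dimension $d$, the penalized optimum can be computed in time $n^{O(d)}$, up to a polynomial in the input length, although there may be exponentially many admissible clusters. For fixed $d$, the optimum with exactly $K$ clusters takes polynomial time when $K=O(\log n)$, and quasi-polynomial time for every $K$. Both results follow from a bound on the number of affine pieces of a min-plus formula, which answers a question of Eppstein. The exponent must grow with $d$ unless $\mathrm{FPT}=\mathrm{W}[1]$. On scaffolds of treewidth two and bounded degree, both criteria are NP-hard to minimize, even for scalar observations.

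*Keywords:* Connected partitions; Functional pruning; Series-parallel graphs

## 1 Introduction

Minimizing SSE over all partitions is NP-hard, even in the plane (Mahajan et al., 2012). Raykov and Little (2026) reduce the search by requiring each cluster to be connected in a sparse graph, called a scaffold, and they solve the restricted problem by subset dynamic programming. Their sparsest connected scaffold is a spanning tree. The same restriction underlies regionalization methods, which usually choose the tree cuts heuristically (Assunção et al., 2006).

Raykov and Little measure the remaining work by counting connected blocks and subproblems. They point out that a path has quadratically many connected blocks, while a star with the same number of edges has exponentially many. These counts describe one recurrence, and they leave open which scaffolds make the problem itself easy. We ask whether every tree does so, and whether it is enough for a scaffold to be close to a tree.

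Two known cases suggest a positive answer to both questions. A path reduces to segmentation (Bellman, 1961). When each centre must be an observation, connected $K$-means is solvable in time $n^{O(w)}$ at treewidth $w$ (Eube and Röglin, 2025). That algorithm enumerates centres, however, and an SSE centre is the mean of an unknown subset. Integer data in $[-R,R]^d$ have at most $n(2nR+1)^d$ possible means (see Bai et al., 2026), so enumeration gives only a pseudo-polynomial bound. For general dissimilarities, several clustering criteria are already NP-hard on trees (Maravalle et al., 1997).

Section 3 shows that, in fixed dimension, the penalized problem is polynomial on every tree. The algorithm is a form of functional pruning, a method developed for changepoint detection (Rigaill, 2015; Maidstone et al., 2017). Related work passes functions along trees (Kolmogorov et al., 2016) and connects multivariate pruning to convex hulls (Pishchagina et al., 2023). Our contribution is a worst-case bound on what survives pruning. Geometrically, we count the vertices of a polytope built from points by Minkowski sums and convex hulls of unions. In the plane this count is linear (Carlson and Eppstein, 2006; Eppstein, 2018; Hrubeš and Yehudayoff, 2021). Eppstein (2018, Section 2) asked for a polynomial bound in higher dimensions, with exponent linear in the dimension. SSE requires the higher-dimensional case even for scalar data, and we prove such a bound.

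Section 4 shows that being close to a tree is not enough. Exact SSE clustering is NP-hard on scaffolds of treewidth two and bounded degree, with $d=1$. The algorithm of Eube and Röglin therefore has no polynomial counterpart for centroids unless $\mathrm P=\mathrm{NP}$. Since unrestricted scalar clustering is polynomial, a very sparse scaffold can also turn an easy problem into a hard one.

## 2 Objectives and computational model

Let $V=\{1,\dots,n\}$, $n\ge2$, index observations $\mathbf x_i\in\mathbb Q^d$, and let $H$ be a simple graph on $V$. Following Raykov and Little (2026), write $\mathcal F(H)$ for the partitions of $V$ whose blocks induce connected subgraphs. A block $A$ with sum $\mathbf s_A=\sum_{i\in A}\mathbf x_i$ has loss

$$
\phi(A)=\min_{\boldsymbol\mu}\sum_{i\in A}\|\mathbf x_i-\boldsymbol\mu\|^2
=\sum_{i\in A}\|\mathbf x_i\|^2-\frac{\|\mathbf s_A\|^2}{|A|}. \tag{1}
$$

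For a count $K\le n$ and a rational penalty $\lambda>0$, the two optimal values are

$$
\mathrm{OPT}(H,K)=\min_{\ell\in\mathcal F(H),\,|\ell|=K}\ \sum_{A\in\ell}\phi(A),
\qquad
\mathrm{OPT}_\lambda(H)=\min_{\ell\in\mathcal F(H)}J_\lambda(\ell),
$$

where $J_\lambda(\ell)=\sum_{A\in\ell}\{\phi(A)+\lambda\}$. Running times count bit operations, and $L$ is the binary length of the input. The decision versions ask whether the optimum is at most a given rational number.

A *series-parallel graph* has two terminals and is built from single edges by two operations. Series composition identifies the second terminal of one graph with the first terminal of another. Parallel composition identifies both pairs of terminals. These graphs are planar and have treewidth at most two, and attaching pendant paths preserves both properties. The graphs of treewidth at most one are the forests.

## 3 Exact optimization on tree scaffolds

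### 3.1 A functional recurrence

Let $H$ be a rooted tree. Write $V_v$ for the set consisting of $v$ and its descendants, and put $F_v=\mathrm{OPT}_\lambda(H[V_v])$. The block containing $v$ may extend above $v$, so we leave its centre as a parameter. For $\boldsymbol\theta=(\boldsymbol\mu,\tau)\in\mathbb R^{d+1}$, define the affine function

$$
a_i(\boldsymbol\theta)=\|\mathbf x_i\|^2-2\mathbf x_i^{\mathsf T}\boldsymbol\mu+\tau .
$$

It equals $\|\mathbf x_i-\boldsymbol\mu\|^2$ on the paraboloid $\tau=\|\boldsymbol\mu\|^2$. To a connected partition $\ell$ of $V_v$, with $v\in B\in\ell$, associate the function

$$
\sum_{i\in B}a_i(\boldsymbol\theta)+\sum_{A\in\ell\setminus\{B\}}\{\phi(A)+\lambda\}, \tag{2}
$$

and let $f_v$ be the pointwise minimum of these functions. The edge from $v$ to each child $c$ is either kept inside $B$ or cut, independently of the other children. Together with (1), this gives

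$$
f_v=a_v+\sum_{c}\min\{f_c,F_c\},
\qquad
F_v=\lambda+\min_{\boldsymbol\mu}f_v(\boldsymbol\mu,\|\boldsymbol\mu\|^2). \tag{3}
$$

For a fixed count, omit the penalties from (2), and let $f_{v,k}$ be the minimum over partitions with exactly $k$ blocks other than $B$. Put $F_{v,k}=\mathrm{OPT}(H[V_v],k)$. Infeasible values, including $F_{v,0}$, are $+\infty$. The same decomposition gives

$$
f_{v,k}=a_v+\min_{\sum_ck_c=k}\sum_c\min\{f_{c,k_c},F_{c,k_c}\},
\qquad
F_{v,k+1}=\min_{\boldsymbol\mu}f_{v,k}(\boldsymbol\mu,\|\boldsymbol\mu\|^2). \tag{4}
$$

Call a finite minimum of affine functions an *envelope*. Its *pieces* are the affine functions that agree with it on a nonempty open set. An envelope is the minimum of its pieces, and *pruning* a list of affine functions means retaining only the pieces of its envelope.

> **Algorithm 1. Penalized SSE on a tree scaffold.** Visit the vertices with children before parents. At vertex $v$:
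>
> 1. Set $\mathcal P_v\leftarrow\{a_v\}$.
> 2. For each child $c$ in turn, replace $\mathcal P_v$ by $\{a+a':a\in\mathcal P_v,\ a'\in\mathcal P_c\cup\{F_c\}\}$ and prune this list.
> 3. Write each member of $\mathcal P_v$ as $q-2\mathbf s^{\mathsf T}\boldsymbol\mu+m\tau$, and set $F_v\leftarrow\lambda+\min(q-\|\mathbf s\|^2/m)$.
>
> Return the value at the root, and recover a partition from the stored choices.

### 3.2 The number of affine pieces

A single addition can multiply the numbers of pieces of its two summands. It is therefore not evident that the lists in Algorithm 1 remain short. The useful property of (3) is that each $f_c$ is used only once, when the numbers $F_c$ are regarded as constants.

A *min-plus formula* is a binary expression tree with affine functions at its leaves and with $\min$ or $+$ at each internal node.

**Proposition 1 (Pieces of a min-plus formula).** *A min-plus formula with $s$ leaves on $\mathbb R^D$ has at most $s^{7D}$ pieces.*

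With linear leaves $\boldsymbol\theta\mapsto\mathbf p^{\mathsf T}\boldsymbol\theta$, addition corresponds to Minkowski sum, minimum to the convex hull of a union, and pieces to vertices. A polytope in $\mathbb R^D$ given by such an expression in $s$ points thus has at most $s^{7D}$ vertices, which answers Eppstein's question.

The proof studies sums of $D$ formulas at once. Helly's theorem reduces any longer sum to sums of $D$ terms, so removing one level from all $D$ formulas costs a factor depending only on $D$ (Appendices A.1 and A.2).

**Theorem 1 (Exact optimization on a forest).** *If $H$ is a forest, then $\mathrm{OPT}_\lambda(H)$ and a minimizing partition can be computed in time*

$$
n^{O(d)}L^{O(1)}.
$$

*The value $\mathrm{OPT}(H,K)$, and a minimizing partition when one exists, can be computed in time*

$$
n^{O(d\log(2+K/\log n))}L^{O(1)}.
$$

*The implied constants are absolute.*

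Appendix A.3 gives the proof. The fixed-count bound is at most $n^{O(d\log n)}L^{O(1)}$, and also at most $2^{O(dK)}n^{O(d)}L^{O(1)}$. For comparison, direct enumeration examines $\binom{n-1}{K-1}$ partitions of a tree. Without a scaffold, the problem is $\mathrm W[1]$-hard in $K$ already for $d=3$ (Bai et al., 2026).

### 3.3 Dependence on the dimension

The dimension cannot be removed from the exponent, even on a star.

**Proposition 2 (Stars in growing dimension).** *Deciding whether a graph on $b$ vertices has a clique of size $d$ reduces in time $b^{O(1)}$ to the decision version of $\mathrm{OPT}_\lambda(H)$, with $H$ a star and observations in $\mathbb Q^d$.*

The penalized problem on trees is thus $\mathrm W[1]$-hard in $d$, and an exponent $o(d)$ in Theorem 1 would give an exponent $o(d)$ for finding $d$-cliques. The closest results concern norm maximization over zonotopes (Dewasurendra and Jayawardhana, 2026; Das et al., 2026). Appendix A.4 gives a direct reduction in the same spirit.

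## 4 Hardness on scaffolds of treewidth two

On a tree, a completed subproblem enters (3) as a constant. Once cycles are present, two clusters can compete for many observations, and the best centre for one depends on the centre of the other. This dependence is enough to make the problem hard.

**Theorem 2 (Hardness at treewidth two).** *For $d=1$ and $\lambda=2$, the decision version of $\mathrm{OPT}_\lambda(H)$ is NP-complete on connected scaffolds of treewidth two and maximum degree at most $576$. The same holds for $\mathrm{OPT}(H,K)$ with $K$ part of the input.*

### 4.1 Concave energies on series-parallel networks

Suppose a block has fixed size and its sum is a linear function of some binary choices. By (1), it contributes the negative square of that function, up to scale. We first study objectives made from such terms.

**Definition 1 (Network energy).** A *network* is a graph $G=(U,E)$ with a variable $\sigma_e\in\{0,1\}$ on each edge and, at each vertex $a$, an integer linear form $Y_a=\sum_{e\ni a}\beta_{a,e}\sigma_e$. An *energy* of the network is a function

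$$
\mathcal E(\boldsymbol\sigma)=c_0+\sum_{e\in E}c_e\sigma_e-\sum_{a\in U}\alpha_aY_a(\boldsymbol\sigma)^2 \tag{5}
$$

with integer coefficients and $\alpha_a\ge0$.

To test an equation between long binary integers, we need positive squares. The square of such an integer involves every pair of its digits, and all these interactions must fit inside a series-parallel graph.

**Definition 2 (Wire).** A *wire of range $N$* is a series-parallel network with no forms assigned at its terminals. It has distinguished states $\boldsymbol\sigma^0,\dots,\boldsymbol\sigma^{N-1}$, called *valid*, together with:

1. at each terminal, an integer linear form in the incident edge variables, called the *reading*, which equals $z$ at $\boldsymbol\sigma^z$;
2. an energy $P\ge0$ that vanishes exactly at the valid states;
3. an energy $Q$ with $Q(\boldsymbol\sigma^z)=z^2$.

In state $\boldsymbol\sigma^z$, the wire *carries* $z$.

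**Lemma 1 (Wires of exponential range).** *For every $j\ge0$, a wire of range $2^{2^j}$ with $16^j$ edges can be constructed in time $2^{O(j)}$.*

An $m$-bit integer can therefore be transmitted and squared by a wire with $O(m^4)$ edges. The construction doubles the number of digits using sixteen smaller wires (Appendix B.1). Recursive encodings of digits also underlie the lower bounds for parametric shortest paths (Carstensen, 1983; Gajjar and Radhakrishnan, 2019).

A chain of wires can carry the partial sums of a Subset Sum instance, which gives the next result (Appendix B.2).

**Proposition 3 (Hardness of energy minimization).** *Given a series-parallel network and an energy $\mathcal E\ge0$, it is NP-hard to decide whether $\min\mathcal E=0$.*

### 4.2 From energies to observations

To obtain a clustering problem, we replace each network vertex by a large connected set of observations equal to zero. We replace each edge by a small subgraph, called a switch, whose observations lie in $\{-1,0,1\}$. A switch has exactly two optimal configurations. In both, it leaves each neighbouring large block the same number of observations, with sum zero, but the two configurations leave different observations.

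The optimal partitions then correspond exactly to the states $\boldsymbol\sigma$. Small perturbations of the data make their losses reproduce any prescribed energy, up to a shift, a scale factor and a controlled rounding error. Appendix B.3 gives the construction and completes the proof of Theorem 2.

## 5 Discussion

The number of admissible blocks does not determine the complexity of scaffold-constrained clustering. Trees can have exponentially many blocks and still admit polynomial penalized optimization in fixed dimension. Conversely, planarity, bounded degree and treewidth two together do not suffice, even for scalar data. The difficulty comes from the use of centroids, since it disappears when centres must be observations.

These are worst-case results. The constants in Theorem 1 have not been optimized, we report no implementation, and cut enumeration has the better bound when $K$ is small relative to $d$. The instances in Theorem 2 use long binary numbers, as the pseudo-polynomial bound in Section 1 leads one to expect. Their scaffolds are prescribed graphs rather than nearest-neighbour graphs of the data.

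One case remains unresolved. For fixed $d$ and unrestricted $K$, we obtain only quasi-polynomial time for the fixed-count problem on trees. This excludes NP-hardness unless all of NP has quasi-polynomial algorithms, but we do not know whether polynomial time is attainable.

## Appendix A. Proofs for tree scaffolds

### A.1 Sums of envelopes and balanced formulas

Write $p(f)$ for the number of pieces of an envelope $f$ on $\mathbb R^D$. Given a list of distinct affine functions with minimum $f$, the *region* of a member is the set on which it is strictly smaller than all the others. The regions are open, convex and pairwise disjoint, and their union is dense. Hence the pieces are exactly the members with nonempty regions, and by continuity $f$ is their minimum. In particular, $p(\min\{f,g\})\le p(f)+p(g)$.

The pieces of $f_1+\dots+f_r$ correspond bijectively to the tuples $(R_1,\dots,R_r)$ with nonempty intersection, where $R_i$ is a region of $f_i$. Indeed, these intersections have dense union, and on each one the associated sum is strictly smaller than the sum for any other tuple.

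The next inequality is a variant of Weibel's (2012) bound for Minkowski sums. Its proof uses the standard lexicographic form of Helly's theorem (Matoušek, 2002, Chapter 8). Related overlay counts appear in work on shortest paths with several parameters (Barth et al., 2022).

**Lemma 2 (Reduction to $D$ summands).** *For envelopes $f_1,\dots,f_r$ on $\mathbb R^D$ with $r\ge D$,*

$$
p\Big(\sum_{i=1}^rf_i\Big)\le\sum_{I\subseteq\{1,\dots,r\},\ |I|=D}p\Big(\sum_{i\in I}f_i\Big).
$$

*Proof.* Choose one witness point in each nonempty intersection $R_1\cap\dots\cap R_r$. For a region $R$, let $C_R\subseteq R$ be the convex hull of the witnesses in $R$.

Fix a tuple with nonempty intersection. The set $\bigcap_iC_{R_i}$ is compact and nonempty, so it has a lexicographically least point $\boldsymbol\theta$. The set $W$ of points lexicographically smaller than $\boldsymbol\theta$ is convex and misses this intersection. By Helly's theorem, some $D+1$ of the sets $W,C_{R_1},\dots,C_{R_r}$ have no common point. One of them must be $W$. Thus $\boldsymbol\theta$ is the least point of $\bigcap_{i\in I}C_{R_i}$ for some $I$ of size $D$.

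The set $I$ and the subtuple $(R_i)_{i\in I}$ determine $\boldsymbol\theta$. In turn, $\boldsymbol\theta$ determines the whole tuple, because the regions of each $f_i$ are disjoint. For each $I$ there are at most $p(\sum_{i\in I}f_i)$ possible subtuples. ∎

We also use the classical depth reduction of Brent (1974), in a form that needs no subtraction.

**Lemma 3 (Balancing).** *Over any commutative semiring, with operations written $\min$ and $+$, a formula with $s$ leaves has an equivalent formula of depth at most $2\log_{3/2}s$ whose leaves are copies of the original leaves.*

*Proof.* The case $s=1$ is immediate. Otherwise, descend from the root into the child with more leaves until reaching a subformula $G$ with at most $2s/3$ leaves. Then $G$ has more than $s/3$ leaves.

Along the path from $G$ to the root, the value keeps the form $\min\{G+A,C\}$, starting from $A=0$ and $C=+\infty$. Adding a sibling $S$ replaces $(A,C)$ by $(A+S,C+S)$. Taking a minimum with $S$ replaces $C$ by $\min\{C,S\}$. After trivial terms are omitted, each of $A$ and $C$ uses each leaf outside $G$ at most once. Induction applied to $G$, $A$ and $C$ gives depth at most $2+2\log_{3/2}(2s/3)=2\log_{3/2}s$. ∎

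### A.2 Proof of Proposition 1

Let $T(t)$ be the largest number of pieces of a sum of $D$ formulas, each of depth at most $t$. Then $T(0)=1$.

Consider such a sum with $t\ge1$, writing any single leaf $a$ as $\min\{a,a\}$. Suppose that $b$ of the formulas have $\min$ at the root and the other $D-b$ have $+$. By distributivity, their sum is the minimum of $2^b$ expressions, each a sum of $2D-b\ge D$ formulas of depth at most $t-1$. By Lemma 2, its number of pieces is at most

$$
2^b\binom{2D-b}{D}T(t-1)\le4^DT(t-1).
$$

Hence $T(t)\le4^{Dt}$. Balance the given formula by Lemma 3 and add $D-1$ zero formulas. Its number of pieces is at most $4^{2D\log_{3/2}s}\le s^{7D}$, since $16<(3/2)^7$. ∎

### A.3 Proof of Theorem 1

First let $H$ be a tree. Each function in (2) has the form $q-2\mathbf s^{\mathsf T}\boldsymbol\mu+m\tau$ with $m\ge1$, and its minimum on the paraboloid is $q-\|\mathbf s\|^2/m$. Pruning preserves the envelope on all of $\mathbb R^{d+1}$. Algorithm 1 therefore evaluates (3) exactly.

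Expanding (3), with the $F_c$ as constant leaves, expresses every intermediate envelope as a formula with at most $2n$ leaves. By Proposition 1, every pruned list has at most $(2n)^{7(d+1)}$ members. The lists before pruning consequently also have size $n^{O(d)}$.

After duplicates are removed, a member $a$ is a piece exactly when the linear program

$$
\max\{\epsilon:\ \epsilon\le1,\ \ a(\boldsymbol\theta)+\epsilon\le a'(\boldsymbol\theta)\text{ for all other members }a'\}
$$

has positive value. Every listed function has the form (2) for a partition of a subset of $V$, so its coefficients have $L^{O(1)}$ bits. Polynomial-time linear programming gives the first bound.

For a fixed count, evaluate (4) one child at a time, keeping a pruned list for each $0\le k\le K$. Sequences $(g_0,\dots,g_K)$ of envelopes, with $+\infty$ allowed, form a commutative semiring under coordinatewise minimum and the convolution

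$$
(g*g')_k=\min_{i+j=k}(g_i+g'_j).
$$

Every intermediate sequence is a formula over this semiring with at most $2n$ leaves. The leaves are the sequences $(a_i,+\infty,\dots,+\infty)$ and $(F_{c,k})_k$. By Lemma 3, there is an equivalent formula of depth at most $t=\lceil2\log_{3/2}(2n)\rceil$.

We expand its coordinates into ordinary min-plus formulas, as in the homogenization argument of Raz (2013). Let $s(u,k)$ be the largest number of leaves needed for coordinate $k$ of a formula of depth at most $u$. Then $s(0,k)=1$ and $s(u,k)\le2\sum_{j\le k}s(u-1,j)$. Induction gives

$$
s(t,k)\le2^t\binom{t+k}{t}\le\{2e(1+K/t)\}^t=n^{O(\log(2+K/\log n))}.
$$

If the coordinate is finite, its infinite leaves can be eliminated without enlarging the formula. Proposition 1 now bounds each pruned list by $n^{O(d\log(2+K/\log n))}$. Each convolution and pruning step is polynomial in $K$, $L$ and this bound, which proves the second claim. Balancing is used only in the analysis.

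For a forest, add the penalized optima of the components, or convolve their fixed-count optima, as in Raykov and Little (2026, Proposition 1). ∎

### A.4 Proof of Proposition 2

Let $\Gamma$ be a simple graph on $\{1,\dots,b\}$, with $2\le d\le b$. Put $B=4b$, $N=(B+1)b$ and $\lambda=B^2+1$. With $\mathbf e_i$ the coordinate vectors of $\mathbb R^d$, define

$$
\mathcal U=\{B\mathbf e_j\pm\mathbf e_i:i\ne j\}.
$$

Every $\mathbf u\in\mathcal U$ has squared norm $\lambda$, and $\sum_{\mathbf u}\mathbf u\mathbf u^{\mathsf T}=\Lambda\mathbf I$ with $\Lambda=2(d-1)\lambda$.

For $\mathbf u=B\mathbf e_j\pm\mathbf e_i$, let $T_{\mathbf u}\subseteq\{1,\dots,N\}$ consist of the numbers $Bz\pm y$, with the same sign, over ordered pairs $(y,z)$ of adjacent vertices. Let $\kappa_{\mathbf u}(t)=\mathbf 1\{t\notin T_{\mathbf u}\}$. For $\mathbf t\in\{0,\dots,N\}^{\mathcal U}$, set

$$
\Phi(\mathbf t)=\sum_{\mathbf u}\{t_{\mathbf u}^2+\kappa_{\mathbf u}(t_{\mathbf u})\}-\frac1\Lambda\Big\|\sum_{\mathbf u}t_{\mathbf u}\mathbf u\Big\|^2
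=\min_{\boldsymbol\mu}\sum_{\mathbf u}\{(t_{\mathbf u}-\mathbf u^{\mathsf T}\boldsymbol\mu)^2+\kappa_{\mathbf u}(t_{\mathbf u})\}.
$$

Thus $\Lambda\Phi$ is a nonnegative integer, and $\min\Phi=0$ exactly when some $\boldsymbol\mu$ satisfies $\mathbf u^{\mathsf T}\boldsymbol\mu\in T_{\mathbf u}$ for all $\mathbf u$.

Listing the vertices of a $d$-clique gives such a vector. Conversely, given such a vector, for each $i\ne j$ there are edges $yz$ and $y'z'$ with $B\mu_j+\mu_i=Bz+y$ and $B\mu_j-\mu_i=Bz'-y'$. Hence

$$
2\mu_j=z+z'+(y-y')/B,\qquad 2\mu_i=B(z-z')+y+y'.
$$

The first equation puts every coordinate in $(0,b+1)$. The second then forces $z=z'$, so twice every coordinate is an integer. The first now forces $y=y'$. Therefore $(\mu_i,\mu_j)=(y,z)$, and the coordinates form a clique.

For $1\le t\le N$, put $c_{\mathbf u,t}=2t-1+\kappa_{\mathbf u}(t)-\kappa_{\mathbf u}(t-1)$. These numbers are nonnegative and nondecreasing in $t$, and the first $t$ of them sum to $t^2+\kappa_{\mathbf u}(t)-1$. Form a star whose centre and $M-1$ of whose leaves have value $\mathbf0$. Its other $n_1=N|\mathcal U|$ leaves have values

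$$
\mathbf x_{\mathbf u,t}=\{1+(d-1)c_{\mathbf u,t}/M\}\,\mathbf u .
$$

Here $M$ is a sufficiently large fixed power of $b$.

A connected partition consists of a central block and singletons. The central mean has norm at most $\frac{n_1}{n_1+1}\max\|\mathbf x_{\mathbf u,t}\|<\sqrt\lambda$. Returning a detached zero leaf to the central block thus raises SSE by less than $\lambda$, so an optimum has no such singleton. If $S$ is the set of nonzero leaves in the central block, (1) gives

$$
J_\lambda=\lambda(n_1+1)+\frac\Lambda M\bigg\{\sum_{(\mathbf u,t)\in S}c_{\mathbf u,t}-\frac1\Lambda\Big\|\sum_{(\mathbf u,t)\in S}\mathbf u\Big\|^2\bigg\}+\varepsilon_S,
\qquad|\varepsilon_S|\le\frac{b^{O(1)}}{M^2},
$$

where the exponent of $b$ does not depend on $M$. We may therefore take $|\varepsilon_S|<1/(2M)$.

By monotonicity of the $c_{\mathbf u,t}$, the minimum of the expression in braces is $\min\Phi-|\mathcal U|$. A clique exists exactly when $\mathrm{OPT}_\lambda(H)\le\lambda(n_1+1)+(\tfrac12-\Lambda|\mathcal U|)/M$. ∎

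## Appendix B. Proofs for treewidth two

The energies of a fixed network are integer-valued. They are closed under nonnegative integer combinations and under addition of integer affine functions. For an energy $R$ written as in (5), put

$$
\|R\|=|c_0|+\sum_e|c_e|+\sum_a\alpha_a\|Y_a\|_1^2,
$$

where $\|Y_a\|_1$ is the sum of the absolute coefficients of $Y_a$. Then $|R|\le\|R\|$ at every state.

Suppose $P\ge0$ is an energy and $R\ge0$ wherever $P=0$. Then

$$
P\triangleright R:=(\|R\|+1)P+R
$$

is a nonnegative energy that vanishes exactly where both $P$ and $R$ vanish. We impose equalities through this operation and the identity

$$
k\sum_{i=1}^kz_i^2-\Big(\sum_{i=1}^kz_i\Big)^2=\sum_{i<j}(z_i-z_j)^2. \tag{6}
$$

### B.1 Proof of Lemma 1

For $j=0$, take a single edge $e$. Both readings and $Q$ equal $\sigma_e$, and $P=0$.

Given a wire of range $N$, we construct one of range $N^2$. Take two terminals and a central vertex $c$. A *tap* to a terminal $o$ consists of two new vertices $u,v$ and four copies of the given wire, joining the pairs

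$$
cu,\qquad cv,\qquad uv,\qquad uo .
$$

Join $c$ to each terminal by two taps, one called *low* and the other *high*.

A tap is series-parallel between $c$ and $o$: it is $cu$ in parallel with the route through $v$, followed by $uo$. The two taps to each terminal are in parallel, and the two sides are in series at $c$. The new graph is therefore series-parallel, and it uses sixteen copies.

Write $y_{cu}$ for the value carried by the copy on $cu$, and $Q_{cu}$ for its squaring energy, and similarly for the other copies. In a form at a vertex, $y_{cu}$ stands for the reading of that copy at that vertex. In each tap, assign

$$
Y_u=y_{cu}+y_{uv}+y_{uo},\qquad Y_v=y_{uv}-y_{cv}.
$$

Let $P_1$ be the sum of the energies $P$ of the sixteen copies, and define

$$
P_2=P_1\triangleright\sum_{\text{taps}}\{3(Q_{cu}+Q_{uv}+Q_{uo})-Y_u^2\}.
$$

By (6), $P_2$ vanishes exactly when all copies are valid and $y_{cu}=y_{uv}=y_{uo}$ in each tap. A tap is then specified by two arbitrary digits $y_{cu},y_{cv}\in\{0,\dots,N-1\}$.

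Put $(y_0,y_1)=(y_{cu},y_{cv})$ in a low tap and $(y_0,y_1)=(y_{cv},y_{cu})$ in a high tap. Let $Q_0,Q_1$ be the corresponding squaring energies. The quantity $Z=y_0+Ny_1$ is a linear form in variables incident with $c$. Where $P_2=0$, we have $Y_v^2=(y_0-y_1)^2$, so the energy

$$
Q_{\mathrm{tap}}=(N+1)Q_0+N(N+1)Q_1-NY_v^2
$$

equals $Z^2$. Finally, assign $Y_c=\sum_{\text{taps}}Z$ and set

$$
P=P_2\triangleright\Big(4\sum_{\text{taps}}Q_{\mathrm{tap}}-Y_c^2\Big).
$$

By (6), $P$ vanishes exactly when $P_2=0$ and all four taps have the same value $Z$. There is exactly one such state for each $Z\in\{0,\dots,N^2-1\}$.

In that state, the copy on $uo$ carries the low digit of $Z$ in a low tap and the high digit in a high tap. At each terminal, take as the new reading the reading from its low tap plus $N$ times the reading from its high tap. Take $Q=Q_{\mathrm{tap}}$ for any one tap. This gives a wire of range $N^2$.

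It remains to bound the coefficients. Let $\Theta_j\ge2$ be the maximum of the range, $\|P\|$, $\|Q\|$, and the norms $\|\cdot\|_1$ of all forms and readings at level $j$. The displayed formulas give $\Theta_{j+1}\le\Theta_j^C$ for an absolute constant $C$. All coefficients therefore have $2^{O(j)}$ bits, and the construction takes time $2^{O(j)}$. ∎

### B.2 Proof of Proposition 3

Subset Sum asks whether positive integers $w_1,\dots,w_r$, given in binary, have a subset with a prescribed sum $T$. It is NP-complete (Karp, 1972). By Lemma 1, we can construct in polynomial time a wire whose range exceeds $\sum_iw_i$.

Take vertices $u_0,\dots,u_r$. For each $i\ge1$, join $u_{i-1}$ to $u_i$ by the two parallel routes

$$
u_{i-1}\sim p_i\sim u_i,\qquad u_{i-1}\sim q_i-q_i'\sim u_i .
$$

Here each $\sim$ is a copy of the wire, and $q_iq_i'$ is a single edge with variable $\xi_i$. The resulting graph is series-parallel.

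Let $Y_{u_i}$ be the sum of the two or four readings at $u_i$. As in Appendix B.1, identity (6) gives an energy $P_0\ge0$ that vanishes exactly when all wires are valid and, for each $i$, the wires at $u_i$ carry a common value $z_i$. Using the readings at the remaining vertices, assign

$$
Y_{p_i}=z_{i-1}+z_i,\qquad Y_{q_i}=z_{i-1}-w_i\xi_i,\qquad Y_{q_i'}=z_i+w_i\xi_i .
$$

Where $P_0=0$, expansion gives

$$
(z_i-z_{i-1}-w_i\xi_i)^2=3z_i^2+3z_{i-1}^2+3w_i^2\xi_i-Y_{p_i}^2-Y_{q_i}^2-Y_{q_i'}^2 .
$$

Each $z_i$ is a reading, and each $z_i^2$ is supplied by a squaring energy. There is therefore an energy $R$ that, where $P_0=0$, equals

$$
z_0^2+(z_r-T)^2+\sum_{i=1}^r(z_i-z_{i-1}-w_i\xi_i)^2 .
$$

Put $\mathcal E=P_0\triangleright R$. If $\mathcal E$ vanishes, then $\sum_iw_i\xi_i=T$. Conversely, the partial sums of a solution lie in the range of the wire and define a zero of $\mathcal E$. ∎

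### B.3 Proof of Theorem 2

A partition is a certificate that can be checked in polynomial time, so both problems are in NP. For hardness, take a network $G=(U,E)$ and an energy $\mathcal E$ from Proposition 3.

**The scaffold.** First expand $G$ to a series-parallel graph $G'$ of maximum degree three. Follow the series-parallel construction of $G$, and after every parallel composition attach a new pendant edge at each terminal, making its free end the new terminal. Terminals then always have degree one. Call the added edges *ties* and the vertices of $G'$ *anchors*. Contracting the ties recovers $G$, so each vertex of $U$ corresponds to a *group* of anchors connected by ties.

Put $M=4(144|E|)^2$. Attach to each anchor $432$ pendant paths of $M$ new vertices each, called *tails*. All anchors and tail vertices have value zero.

A *bundle* between two vertices consists of $24$ new vertices, called *beads*, each adjacent to just those two vertices. Twelve beads have value $+1$ and twelve have value $-1$. Replace each non-tie edge $ab$ of $G'$ by a *switch*. This consists of three *hubs* $h,h_a,h_b$ of value zero and six bundles:

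$$
\text{outer bundles } ah,\ ah_a,\ bh,\ bh_b;\qquad\text{inner bundles } hh_a,\ hh_b .
$$

A switch has $144$ beads. It is series-parallel between $a$ and $b$, and every path through it from $a$ to $b$ contains $h$. The resulting scaffold $H$ is connected, has treewidth two, and has maximum degree at most $3\cdot48+432=576$.

Call $g(A)=s_A^2/|A|$ the *gain* of a block. By (1), minimizing $J_2$ is equivalent to maximizing the *score* $\sum_{A\in\ell}\{g(A)-2\}$. For the present data, $g(A)\le|s_A|$, which is at most the number of beads in $A$.

A block is *anchored* if it contains an anchor. Every other block lies within one tail or within one switch. We call these *tail blocks* and *free blocks*, respectively.

**One switch.** Define the local score of a switch as the sum of $g(A)-2$ over its free blocks, plus $2$ if $h$ lies in an anchored block. Put

$$
\gamma(s)=\frac{s^2}{s+1},\qquad g^*=\gamma(48)+2\gamma(24)-6>87 .
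$$

Call a switch *regular* if it has exactly the following three free blocks: $h$ with all its adjacent beads of one sign, and each of $h_a,h_b$ with all its adjacent beads of the opposite sign. There are two regular configurations, and both have local score $g^*$. We claim that any other configuration has local score at most $g^*-\tfrac12$.

A free block without a hub is a single bead and contributes $-1$. Every bead that is not a singleton belongs to the block of one end of its bundle. Each bundle contributes at most $12$ in absolute value to the sum of any block.

Suppose first that the hubs do not lie in three different free blocks. Then some inner bundle does not have its ends in two different free blocks, because a free block containing both $h_a$ and $h_b$ also contains $h$. Consider $\sum|s_A|$ over the free blocks that contain hubs. That inner bundle contributes at most $12$, the other at most $24$, and each outer bundle at most $12$. The local score is thus at most $84+2<g^*-1$.

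Suppose instead that the hubs lie in three different free blocks. If a hub meets $k$ bundles, its block satisfies $|s_A|\le12k$ and $|A|\ge|s_A|+1$, so $g(A)\le\gamma(|s_A|)$. We have $|s_A|=12k$ only when the block consists of the hub and exactly its adjacent beads of one sign. Since $\gamma(s)-\gamma(s-1)\ge\frac12$ for integers $s\ge1$, a local score above $g^*-\frac12$ requires this at all three hubs, with no singleton beads. The inner bundles then force $h_a$ and $h_b$ to take the sign opposite to that of $h$. This proves the claim.

In a regular switch, the unused beads belong to the blocks of their adjacent anchors. Each of the two anchors receives twelve beads of each sign.

**The whole partition.** Call a partition *canonical* if every switch is regular and each group forms one block together with its tails and the beads it receives. Canonical partitions $\ell_{\boldsymbol\sigma}$ correspond bijectively to states $\boldsymbol\sigma\in\{0,1\}^E$, where $\sigma_e=1$ means that the hub $h$ of switch $e$ takes the negative beads. Their anchored blocks have sum zero, so they all have score

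$$
S^*=|E|g^*-2|U| .
$$

Now let $\ell$ be any connected partition. Suppose it has $k_{\mathrm a}$ anchored blocks and $k_{\mathrm t}$ tail blocks, and that $\omega$ switches have their hub $h$ in an anchored block. Anchored blocks can pass between groups only through these $\omega$ switches. The graph these switches form on $U$ has at least $|U|-\omega$ components, so $k_{\mathrm a}+\omega\ge|U|$.

The anchored blocks containing a whole tail have size at least $M$. Their total gain is at most $(144|E|)^2/M=\frac14$.

Consider an anchored block that contains no whole tail. Each of its beads lies in a switch incident with one of its anchors, so its gain is at most $3\cdot144=432$ times its number of anchors. For each of these anchors, the far ends of its $432$ tails lie in distinct tail blocks. The total gain of all such anchored blocks is therefore at most $k_{\mathrm t}$.

Each tail block contributes $-2$ to the score. Combining these bounds gives

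$$
\operatorname{score}(\ell)\le\sum_{\text{switches}}(\text{local score})-2(k_{\mathrm a}+\omega)-k_{\mathrm t}+\tfrac14 .
$$

A score above $S^*-\frac14$ therefore requires every switch to be regular, $k_{\mathrm t}=0$ and $k_{\mathrm a}=|U|$. Such a partition is canonical. Hence every noncanonical partition has score at most $S^*-\frac14$.

**Perturbing the observations.** For $a\in U$, let $m_a$ be the size of its anchored block in a canonical partition. This size does not depend on $\boldsymbol\sigma$. By approximating square roots, choose rational numbers $\rho_a$ of polynomial length with

$$
\left|\frac{\rho_a^2}{m_a}-\alpha_a\right|\,\|Y_a\|_1^2\le\frac1{4|U|}. \tag{7}
$$

Let $\delta>0$, and denote the two anchors of a switch by the names of their groups. For each switch $e$ and each of its ends $a$, add $\delta\rho_a\beta_{a,e}$ to one positive bead in the bundle $ah$. This bead belongs to the anchored block exactly when $\sigma_e=1$. The anchored block of $a$ in $\ell_{\boldsymbol\sigma}$ now has gain $\delta^2\rho_a^2Y_a(\boldsymbol\sigma)^2/m_a$.

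For $e=ab$, put $\pi_e=\delta(\rho_a\beta_{a,e}+\rho_b\beta_{b,e})$. Choose one end $a$ and change the value of the hub $h_a$ to

$$
\eta_e=\frac{25}{96}\left(\frac{96\pi_e+\pi_e^2}{49}-\delta^2c_e\right).
$$

Changing $\sigma_e$ from $0$ to $1$ then changes the total gain of the free blocks by

$$
\frac{48^2-(48+\pi_e)^2}{49}+\frac{(24+\eta_e)^2-(24-\eta_e)^2}{25}=-\delta^2c_e .
$$

Consequently,

$$
J_2(\ell_{\boldsymbol\sigma})=J_2(\ell_{\mathbf 0})+\delta^2\Big\{\sum_ec_e\sigma_e-\sum_a\frac{\rho_a^2}{m_a}Y_a(\boldsymbol\sigma)^2\Big\}. \tag{8}
$$

By (7), the expression in braces is within $\frac14$ of $\mathcal E(\boldsymbol\sigma)-c_0$.

Choose a rational $\delta$ of polynomial length so small that no observation changes by more than $\epsilon=1/(25n)$, where $n$ is the number of vertices of $H$. Since originally $|s_A|\le|A|$, the gain of any block changes by at most $(2\epsilon+\epsilon^2)|A|$. Every score therefore changes by at most $3n\epsilon<\frac18$, and all optimal partitions remain canonical.

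Since $\mathcal E$ takes nonnegative integer values, (8) gives

$$
\min\mathcal E=0\quad\Longleftrightarrow\quad\mathrm{OPT}_2(H)\le J_2(\ell_{\mathbf 0})+\delta^2\left(\tfrac12-c_0\right).
$$

The scaffold, observations and threshold are computable in polynomial time, which proves the penalized claim. Every canonical partition has $K=|U|+3|E|$ blocks. For this count, $\mathrm{OPT}(H,K)=\mathrm{OPT}_2(H)-2K$, which proves the fixed-count claim. ∎
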